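# A two-thirds law for Rademacher bounds with interdependent data of bounded overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider training examples computed from a common pool of independent inputs. Each input serves at most $k$ examples, and any two examples share at most $t$ inputs. By what factor must the ordinary Rademacher complexity of the training set be multiplied to bound the expected generalization gap of every class of $[0,1]$-valued losses? For each fixed $t$, we prove that the optimal factor has order $k^{2/3}$. When $t=1$ and each example uses at most $r$ inputs, it has order $\min\{\sqrt{k\ln(er)},k^{2/3}\}$. The upper bounds do not involve the fractional chromatic number, and the lower bounds hold even when that number is at most $k$.

## 1 Introduction

Many learning systems build several training examples from the same observation. In bipartite ranking, a document enters many pairs. In a network, an event enters the description of everyone who took part in it. In such cases an example depends on many others, but may have little in common with any one of them.

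Usunier, Amini and Gallinari [13] gave a general framework for such data. Following Janson [8], they cover the training set by independent subsets and add up the Rademacher complexities [1] of these subsets. The resulting fractional Rademacher complexity is at most $\chi$ times the ordinary one, where $\chi$ is the fractional chromatic number of the dependency graph. For kernel classes, their estimate loses only $\sqrt\chi$. Covers also underlie the later bounds of [9, 10] and the Rademacher bounds in the survey [15]. For a *single* function, $\chi$ can be replaced by the largest number $k\le\chi$ of examples using one input, and deviations grow by only $\sqrt k$ [5, 6, 14]. One might therefore expect the factor $\sqrt k$ for a whole class.

We show that this expectation is false. We construct data with $\chi\le k$, in which two examples share at most one input, together with a class of $[0,1]$-valued losses that requires a factor of order $k^{2/3}$. We then prove that this order suffices whenever two examples share a bounded number of inputs, however large $\chi$ is. To our knowledge, the best published general bound for such data is the factor $\chi$ that follows from [13]. Our argument uses no decomposition into independent subsets, a step which Remark 5 of [13] regards as necessary.

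Section 2 gives the framework and the main theorem. Section 3 contains the construction, and section 4 the matching symmetrization inequality. Section 5 draws the consequences for high-probability bounds.

## 2 Formal framework

As in [13], the *input data* $S=(s_p)_{p=1}^n$ has independent coordinates. A fixed map $\varphi$ turns it into the *training data* $(\varphi(S)_i)_{i=1}^N$. Example $i$ is a function of the inputs indexed by a set $[i]\subset\{1,\dots,n\}$, and we say that it *reads* them. The dependency graph joins $i\ne j$ when $[i]\cap[j]\neq\emptyset$. Its fractional chromatic number is $\chi(\varphi)$.

**Definition 1.** *The* load *of $\varphi$ is the largest number of examples reading one input. Its* arity *is $\max_i|[i]|$, and its* overlap *is $\max_{i\ne j}|[i]\cap[j]|$.*

**Examples** The readers of an input form a clique, so the load is at most $\chi(\varphi)$. Bipartite ranking with $n_+$ positive and $n_-$ negative instances has load $\max(n_+,n_-)$, arity 2 and overlap at most 1. If there is one input for each pair of examples, the load is 2 and the overlap is 1, but $\chi(\varphi)=N$ [14].

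Let $\mathcal Q$ be a countable class of measurable functions with values in $[0,1]$, and let $\sigma$ be a vector of independent uniform signs. Put

$$\Delta(S)=\sup_{q\in\mathcal Q}\frac1N\sum_{i=1}^N\big[\mathbb E_{\tilde S}\,q(\varphi(\tilde S)_i)-q(\varphi(S)_i)\big],\qquad X(\sigma,S)=\frac2N\sup_{q\in\mathcal Q}\sum_{i=1}^N\sigma_iq(\varphi(S)_i),$$

where $\tilde S$ is an independent copy of $S$. The empirical Rademacher complexity is $\hat R(S)=\mathbb E_\sigma X(\sigma,S)$. We write $G=\mathbb E\Delta(S)$ and $R=\mathbb E\hat R(S)$.

The fractional complexity $R^*$ of [13] satisfies $G\le R^*\le\chi(\varphi)R$. The second inequality holds because deleting terms cannot increase an unnormalized Rademacher average.

Let $\kappa(k,r,t)$ be the least constant such that $G\le\kappa R$ for all product distributions, all classes $\mathcal Q$, and all $\varphi$ of load at most $k$, arity at most $r$ and overlap at most $t$. We allow $r=\infty$.

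**Theorem 2.** *For all positive integers $k,r,t$,*

$$\frac1{170}\min\{\sqrt{k\ln(er)},k^{2/3}\}\le\kappa(k,r,1)\le6\min\{\sqrt{k\ln(er)},k^{2/3}\},$$

$$\frac1{170}k^{2/3}\le\kappa(k,\infty,t)\le7t^{1/3}k^{2/3}+6t\sqrt{k\ln(2kt)}.$$

*Both lower bounds remain true for maps with $\chi(\varphi)\le k$.*

The lower bounds follow from theorem 3, and the upper bounds from theorems 6 and 7.

**Notations** For $D\subset\{1,\dots,n\}$, the sample $S^D$ equals $\tilde S$ on $D$ and $S$ elsewhere. We write $U\cup p$ and $U\setminus p$ when adding or removing one element. The inequalities of Chernoff, Hoeffding and McDiarmid are used in their standard forms [3].

## 3 A lower bound

Our hypotheses are guesses of the whole input sample. The loss of a guess on an example is the logarithm of one plus the number of errors visible from that example.

**Theorem 3.** *Suppose that $L=\ln(er)\le k^{1/3}$. For every sufficiently large $M$, there is a map $\varphi$ from independent fair bits to $N=kM$ examples, with arity $r$, overlap at most 1 and $\chi(\varphi)\le k$, and a finite class $\mathcal Q$ of $[0,1]$-valued functions, such that for every $S$,*

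$$\Delta(S)\ge\frac12\qquad\text{and}\qquad\hat R(S)\le\frac{60}{\sqrt{kL}}.$$

Theorem 3 gives $\kappa(k,r,1)\ge\sqrt{kL}/120$ for $r\le r_0=\lfloor\exp(k^{1/3}-1)\rfloor$. Moreover,

$$\ln(er_0)\ge\max\{1,k^{1/3}-\ln2\}\ge k^{1/3}/2.$$

Since $\kappa$ is nondecreasing in $r$ and $t$, and $120\sqrt2<170$, the lower bounds of theorem 2 follow.

Since $R^*\le1$ always holds, the inequality $G\le R^*$ of [13] is tight within a factor 2 on this example. The use of the logarithm of a Hamming distance is borrowed from Talagrand's example for Pisier's inequality on the cube [12]. We need the following estimate.

**Lemma 4.** *Let $P$ be binomial with mean $\mu$, and put $\nu=1+\mu$ and $w=(1+P)/\nu$. If $0<\theta\le1$ and $\theta\ln\nu\le1/8$, then*

$$\mathbb E\cosh(\theta\nu\ln w)\le\exp(40\theta^2\nu).$$

*Proof.* From $\ln w\le w-1$ we get

$$\mathbb Ew^{\theta\nu}\le\mathbb Ee^{\theta(P-\mu)}\le e^{\mu(e^\theta-1-\theta)}\le e^{\theta^2\nu}.$$

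For $w^{-\theta\nu}$ we distinguish three ranges.

- If $w\ge1$, it is at most 1.
- If $1/2\le w<1$, it is at most $e^{2\theta(\mu-P)}$, whose expectation is at most $e^{2\theta^2\nu}$.
- If $w<1/2$, it is at most $\nu^{\theta\nu}\le e^{\nu/8}$. This event has probability at most $e^{-\nu/8}$, by Chernoff's bound for $1+P$.

Consequently,

$$\mathbb E\cosh(\theta\nu\ln w)\le1+e^{2\theta^2\nu}.\tag{1}$$

If $\theta^2\nu\ge1/36$, the right side is at most $\exp((36\ln2+2)\theta^2\nu)$, which suffices. Otherwise $\theta<\theta_0=1/(6\sqrt\nu)$. Since $\ln\nu\le2\sqrt\nu/e$, inequality (1) applies to $\theta_0$. Using $\cosh(cz)-1\le c^2(\cosh z-1)$ for $c=\theta/\theta_0\le1$, we obtain the bound $1+36e^{1/18}\theta^2\nu\le\exp(40\theta^2\nu)$. □

*Proof of theorem 3.* Let $n=rM$. Draw $k$ independent uniform partitions of $\{1,\dots,n\}$ into $M$ labelled blocks of size $r$, and call the blocks $B_1,\dots,B_N$.

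Fix a set $D$ of size $\ell$. Put $\mu=\ell/M$, $\nu=1+\mu$ and

$$Y_i=\ln\frac{1+|D\cap B_i|}{\nu}.$$

Within one partition, the counts $|D\cap B_i|$ are distributed as independent $\mathrm{Bin}(r,\ell/n)$ variables conditioned to have sum $\ell$. The conditioning event has probability at least $1/(n+1)$, because $\ell$ is a mode of $\mathrm{Bin}(n,\ell/n)$.

Take $\theta=\frac18\sqrt{L/k}$. Then $\theta\ln\nu\le\theta L\le1/8$, so lemma 4 gives

$$\mathbb E\exp\Big(\theta\nu\sum_i\sigma_iY_i\Big)\le(n+1)^k\exp(40\theta^2\nu N).$$

By Markov's inequality,

$$\mathbb P\Big(\sum_i\sigma_iY_i\ge14N\sqrt{L/k}\Big)\le(n+1)^k\exp\big(-\tfrac98\nu ML\big).$$

The number of sets of size $\ell$ is at most $\exp(M\mu\ln(er/\mu))\le\exp(\nu ML)$. Hence, outside an event of probability $(n+1)^{k+1}e^{-M/8}$, every $D$ satisfies $\sum_i\sigma_iY_i\le14N\sqrt{L/k}$. Also $|Y_i|\le L$, $\ln\nu\le L$ and $\mathbb E|\sum_i\sigma_i|\le\sqrt N$. As $M\to\infty$ with $k,r$ fixed, we get

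$$\mathbb E\max_D\sum_i\sigma_i\ln(1+|D\cap B_i|)\le14N\sqrt{L/k}+o(N).\tag{2}$$

Call a block bad if it meets another block in at least two points. The expected number of bad blocks is at most

$$2\binom k2\binom n2\Big(\frac{r-1}{n-1}\Big)^2\le k^2r^2.$$

Replace each bad block by $r$ new inputs of its own, and call the resulting blocks $[1],\dots,[N]$. Each replacement changes the maximum in (2) by at most $2L$. For large $M$, some outcome of the partitions therefore satisfies

$$\mathbb E_\sigma\max_D\sum_i\sigma_i\ln(1+|D\cap[i]|)\le15N\sqrt{L/k}.\tag{3}$$

Fix this outcome. Its overlap is at most 1. Blocks coming from one partition are disjoint, so $\chi\le k$.

Let the inputs be fair bits and let $\varphi(S)_i=(i,S_{[i]})$. For each assignment $y$ of bits to all inputs, define

$$q_y(i,z)=\frac{\ln\big(1+|\{p\in[i]:z_p\ne y_p\}|\big)}{\ln(1+r)}.$$

As $y$ varies, the set where $y$ and $S$ differ runs through all sets $D$. Thus (3) and $\ln(1+r)\ge L/2$ give $\hat R(S)\le60/\sqrt{kL}$.

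The choice $y=S$ has empirical loss zero. By concavity, $\ln(1+d)\ge(d/r)\ln(1+r)$ for $0\le d\le r$, so every $q_y$ has expected loss at least $1/2$. Hence $\Delta(S)\ge1/2$. □

## 4 A new symmetrization inequality

Classical symmetrization passes from $S$ to $\tilde S$ in one step. We do so in several steps, letting the readers of each input decide together whether it is resampled. Interpolation by partial resampling, with biased signs, is familiar from analysis on the cube; see [7].

By monotone convergence we may assume that $\mathcal Q$ is finite. Let $q_S$ attain the supremum in $\Delta(S)$. If $\pi=(\pi_i)_i$, where $\pi_i$ is a distribution on subsets of $[i]$, define

$$g(\pi)=\frac1N\sum_i\mathbb E\,q_S(\varphi(S^{D_i})_i),$$

with $D_i\sim\pi_i$ independent of $(S,\tilde S)$. We write $g(x)$ when each $D_i$ contains the elements of $[i]$ independently with probability $x$. Then

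$$G=g(1)-g(0).\tag{4}$$

**Lemma 5.** *Let $\eta_1,\dots,\eta_N$ be independent Bernoulli variables of mean $a\in(0,1/2]$. Let $D$ be a random set of inputs such that $(\eta,D)$ is independent of $(S,\tilde S)$. Let $\pi_i$ and $\pi_i'$ be the laws of $D\cap[i]$ given $\eta_i=0$ and given $\eta_i=1$. Then*

$$|g(\pi')-g(\pi)|\le\frac R{2a}.$$

*Proof.* Given $(\eta,D)$, draw independent signs $\sigma_i$ with means $(\eta_i-a)/(1-a)\in[-1,1]$, independently of $(S,\tilde S)$. Unconditionally, these signs are independent and uniform. Given $(\eta,D,\sigma)$, the sample $S^D$ has the law of $S$. Therefore

$$a\,[g(\pi')-g(\pi)]=\mathbb E\frac1N\sum_i\sigma_iq_S(\varphi(S^D)_i)\le\frac12\mathbb EX(\sigma,S^D)=\frac R2.\tag{5}$$

Replacing $\sigma$ by $-\sigma$ gives the other inequality. □

We call $\eta_i$ the *mark* of $i$. It is convenient for every input $p$ to have a set $e_p$ of exactly $k$ readers. We arrange this by adding dummy readers, each reading only $p$. They receive independent marks but do not enter the sums above.

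**Overlap one**

**Theorem 6.** *If $\varphi$ has load at most $k$, arity at most $r$ and overlap at most 1, then*

$$G\le\min\{5k^{2/3},\,6\sqrt{k\ln(er)}\}\,R.$$

Threshold votes with fair marks cross the interval $[e^{-L},1-e^{-L}]$ at a cost of order $\sqrt{kL}$. Vetoes with rare marks cross each of the two remaining intervals in one step, at a cost of order $k/L$. The costs balance at $L=k^{1/3}$.

*Proof.* Choose $F:\{0,\dots,k\}\to[0,1]$. Given marks of mean $a$, put each $p$ in $D$ independently with probability $F(\sum_{j\in e_p}\eta_j)$.

The sets $e_p\setminus i$, for $p\in[i]$, are disjoint. So, given $\eta_i=b$, the elements of $[i]$ belong to $D$ independently with probability

$$x_b=\mathbb EF(J+b),\qquad J\sim\mathrm{Bin}(k-1,a).$$

By taking convex combinations of $F$ with constants between $x_0$ and $x_1$, we can obtain the endpoints of any subinterval. Lemma 5 thus bounds the *oscillation* of $g$ (its maximum minus its minimum) between $x_0$ and $x_1$ by $R/(2a)$.

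First take $a=1/2$ and $F(j)=\mathbf 1\{j\ge m\}$. With $\tau_m=\mathbb P(J\ge m)$, the oscillation on $[\tau_m,\tau_{m-1}]$ is at most $R$. By Hoeffding's inequality, each tail of $J$ at distance $\sqrt{kL/2}$ from its mean has probability at most $e^{-L}$. For $L\ge1$, at most $\sqrt{2kL}+1$ consecutive intervals therefore cover $[e^{-L},1-e^{-L}]$, and

$$\operatorname{osc}_{[e^{-L},\,1-e^{-L}]}g\le(\sqrt{2kL}+1)R.\tag{6}$$

Next take $L=k^{1/3}$ and $a=L/(2k)\le1/2$. The choice $F(j)=\mathbf 1\{j=0\}$ gives $x_1=0$ and $x_0=(1-a)^{k-1}\ge e^{-2ak}=e^{-L}$. The oscillation on $[0,e^{-L}]$ is therefore at most $k^{2/3}R$. The choice $1-F$ gives the same bound on $[1-e^{-L},1]$. Adding these to (6) and using (4), we get

$$G\le\big((2+\sqrt2)k^{2/3}+1\big)R\le5k^{2/3}R.$$

Finally, $g$ is a polynomial of degree at most $r$. The Markov inequality for polynomials [2] states that every such polynomial $h$ satisfies $\max_{[0,1]}|h'|\le2r^2\max_{[0,1]}|h|$. If $\omega$ is the oscillation of $g$ on $[0,1]$, centering $g$ gives $|g'|\le r^2\omega$. Applying (6) with $e^{-L}=1/(4r^2)$, we find

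$$\omega\le\big(2\sqrt{k\ln(2r)}+1\big)R+\omega/2.$$

Hence $G\le\omega\le6\sqrt{k\ln(er)}\,R$. □

**Bounded overlap**

**Theorem 7.** *If $\varphi$ has load at most $k$ and overlap at most $t$, then*

$$G\le\big(7t^{1/3}k^{2/3}+6t\sqrt{k\ln(2kt)}\big)R.$$

When $t\ge2$, votes and vetoes create different correlations inside $[i]$, so their steps no longer join. Since the arity is unbounded, a loss can detect even a tiny mismatch. We will build a random set whose law, after the vetoes, is *exactly* the law produced by a vote.

Fix the parameters

$$a=\tfrac12(k^2t)^{-1/3},\qquad\varepsilon=\tfrac14(k^2t)^{-(t+1)},\qquad s=\Big\lceil\sqrt{2kt\,(2ak+\ln(1/\varepsilon))}\Big\rceil,\qquad\beta=\frac s{kt}.$$

Put $F_v(m)=1/(1+e^{\beta(v-m)})$ and $v_\pm=(k-1)/2\pm s$. Give all readers independent fair bits $\xi_j$. Let $\pi_i^v$ be the law of the subset of $[i]$ which, given $\xi$, contains each $p$ independently with probability $F_v(\sum_{j\in e_p\setminus i}\xi_j)$. For a set $T$ of inputs, write $e(T)=\bigcup_{p\in T}e_p$.

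**Lemma 8.** *There is a random set $H$ of inputs such that, for every $i$ and every $T\subset[i]$,*

$$\mathbb P(T\subset H)=(1-a)^{-|e(T)\setminus i|}\;\mathbb P_{D\sim\pi_i^{v_+}}(T\subset D).$$

*Proof of theorem 7.* Use $\xi$ as marks, and put each $p$ in $D$ independently with probability $F_v(\sum_{j\in e_p}\xi_j)$. The two conditional laws in lemma 5 are $\pi_i^v$ and $\pi_i^{v-1}$. Summing $2s$ such steps gives

$$|g(\pi^{v_-})-g(\pi^{v_+})|\le2sR.$$

Now draw marks of mean $a$, independently of $H$. Let $D$ consist of the elements of $H$ whose readers all have mark 0. If $\eta_i=1$, then $D\cap[i]$ is empty. If $\eta_i=0$, then by lemma 8 the set $D\cap[i]$ has the same inclusion probabilities as $\pi_i^{v_+}$, and hence that law. Lemma 5 gives $|g(\pi^{v_+})-g(0)|\le R/(2a)$.

Since $1-F_{v_-}(m)=F_{v_+}(k-1-m)$, complementation in $[i]$ exchanges $\pi_i^{v_+}$ and $\pi_i^{v_-}$. Applying lemma 5 to the complement of $D$ gives $|g(1)-g(\pi^{v_-})|\le R/(2a)$.

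Thus $G\le(2s+1/a)R$. Since $\ln(1/\varepsilon)\le4t\ln(2kt)$,

$$2s+1/a\le2+(2\sqrt2+2)(k^2t)^{1/3}+4\sqrt2\,t\sqrt{k\ln(2kt)},$$

which is at most the stated factor. □

It remains to construct $H$. We define its law by inclusion–exclusion, as Shearer [11] does for the extremal law in the local lemma. Nonnegativity is proved by an induction modelled on that of Erdős and Lovász [4].

*Proof of lemma 8.* Call two distinct inputs *neighbors* if they have at least two common readers. Components and distances refer to this graph. We use three facts.

- An input has fewer than $k^2t$ neighbors, so a ball of radius $t+1$ has at most $1/(4\varepsilon)$ elements.
- A set of more than $t$ inputs has at most one common reader.
- Different components of a subset of $[i]$ share no reader except $i$.

*Step 1: the candidate law.* Let $f=(f_p)$ be a family of nonnegative functions, with $f_p$ depending on $(\xi_j)_{j\in e_p}$. Call $f_p$ *standard* if it equals $F_{v_+}(\sum_{j\in e_p}\xi_j)$.

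For a nonempty connected set $T$, put $u_f(T)=0$ if $T$ has no common reader. Otherwise let $i$ be its first common reader, and put

$$u_f(T)=(1-a)^{-|e(T)\setminus i|}\;\mathbb E\Big[\prod_{p\in T}f_p\,\Big|\,\xi_i=0\Big].\tag{7}$$

For general $T$, let $u_f(T)$ be the product over its components, with $u_f(\emptyset)=1$.

The choice of $i$ in (7) is immaterial if all the functions are standard, by symmetry, or if $|T|>t$, by uniqueness. By the third fact, (7) then holds for every $T\subset[i]$ whose components are each of one of these two kinds.

For disjoint sets $U,W$, define

$$\Psi_f(U,W)=\sum_{A\subset W}(-1)^{|A|}u_f(U\cup A).$$

For $p\in W$ we have

$$\Psi_f(U,W)=\Psi_f(U,W\setminus p)-\Psi_f(U\cup p,W\setminus p).\tag{8}$$

It suffices to prove $\Psi_f\ge0$ for the standard family. Indeed, by Möbius inversion, $\mathbb P(H=U)=\Psi_f(U,U^c)$ then defines a probability law with $\mathbb P(T\subset H)=u_f(T)$.

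*Step 2: the induction.* Call $(U,W,f)$ *admissible* if every $p$ with nonstandard $f_p$ lies in a component of $U$ with more than $t$ elements and has no neighbor in $W$. Deleting an element of $W$, or moving it to $U$, preserves admissibility. We prove by induction on $|W|$ that admissible triples satisfy

$$\Psi_f(U,W)\ge0,\qquad\Psi_f(U\cup p,W\setminus p)\le2\varepsilon\,\Psi_f(U,W\setminus p)\quad(p\in W).\tag{9}$$

This is clear for $W=\emptyset$. Otherwise the first inequality follows from the second, by (8) and induction.

Fix $p\in W$, and let $W'$ consist of the elements of $W$ at distance greater than $t+1$ from $p$. Add the remaining elements of $W\setminus p$ to $W'$ one at a time. There are at most $1/(4\varepsilon)$ of them, so (8) and the induction hypothesis give

$$\Psi_f(U\cup p,W\setminus p)\le\Psi_f(U\cup p,W'),$$

$$\Psi_f(U,W\setminus p)\ge(1-2\varepsilon)^{1/(4\varepsilon)}\Psi_f(U,W')\ge\tfrac12\Psi_f(U,W').$$

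It is therefore enough to show that

$$\varepsilon\Psi_f(U,W')-\Psi_f(U\cup p,W')\ge0.\tag{10}$$

*Step 3: the terms of (10).* Let $C$ be the component of $p$ in $U\cup p$. If $C$ has no common reader, then $\Psi_f(U\cup p,W')=0$, and (10) follows by induction. Otherwise fix a common reader $i$ of $C$.

For $A\subset W'$, let $K\supset C$ be the component of $p$ in $U\cup p\cup A$. Consider

$$d_A=\varepsilon u_f(U\cup A)-u_f(U\cup p\cup A).$$

Suppose first that $K\not\subset[i]$, and take a component $K'$ of $K\setminus p$ not contained in $[i]$. It contains a neighbor of $p$, which must lie in $C$, but it is not contained in $C$. It therefore contains a component of $C\setminus p$ adjacent to an element of $A$. That component has more than $t$ elements, since otherwise it would lie within distance $t$ of $p$. So the only possible common reader of $K'$ is $i$. Neither $K'$ nor $K$ has a common reader, and $d_A=0$.

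Suppose now that $K\subset[i]$. Let $V$ be the set of neighbors of $p$ in $U$. The functions on $V\cup p$ are standard, by admissibility. Among the functions on $K$, only these involve the bits indexed by $e_p\setminus i$. Put $\ell=|e_p\setminus(e(V)\cup i)|\le k$, which does not depend on $A$. Applying (7) to $K$ and to $K\setminus p$ gives

$$d_A=(1-a)^{-|e(K)\setminus i|}\;\mathbb E\Big[h\prod_{p'\in K\setminus(V\cup p)}f_{p'}\,\Big|\,\xi_i=0\Big]\;u_f((U\cup A)\setminus K).\tag{11}$$

Here $h$ is the average of

$$\big(\varepsilon(1-a)^\ell-f_p\big)\prod_{p'\in V}f_{p'}$$

over the bits indexed by $e_p\setminus i$, with $\xi_i=0$. It is a function of the bits indexed by $e(V)\setminus e_p$, and it does not depend on $A$.

*Step 4: $h$ is nonnegative.* Fix the arguments of $h$. Give $(\xi_j)_{j\in e_p\setminus i}$ the law proportional to $\prod_{p'\in V}f_{p'}$.

Each such $j$ reads at most $t$ elements of $V\subset[i]$, and $\ln F_{v_+}$ is $\beta$-Lipschitz. Given all the other bits, $\xi_j$ therefore equals 1 with probability at most $1/(1+e^{-\beta t})\le1/2+\beta t/4$. The same bound holds given any subset of the other bits. By Hoeffding's lemma, the corresponding conditional expectation of $e^{\beta\xi_j}$ is at most $\exp(\beta/2+\beta^2t/2)$.

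Since $F_{v_+}(m)\le e^{\beta(m-v_+)}$, the mean of $f_p$ under this law is at most

$$\exp(-\beta s+\beta^2kt/2)=\exp\Big(-\frac{s^2}{2kt}\Big)\le\varepsilon e^{-2ak}\le\varepsilon(1-a)^\ell.$$

Hence $h\ge0$.

*Step 5: summation over $A$.* The left side of (10) is $\sum_{A\subset W'}(-1)^{|A|}d_A$.

If $|C|\le t$, then $K=C$ for every $A$. By (11), the sum is a nonnegative multiple of $\Psi_f(U\setminus C,W')$. The triple $(U\setminus C,W',f)$ is admissible, so induction applies.

If $|C|>t$, write $h$ as a nonnegative combination of indicators of assignments to its arguments. Each indicator factors as $\prod_{p'\in V}f'_{p'}$, where $f'_{p'}$ is an indicator depending only on bits in $e_{p'}$. Put $f'_p=1$, and keep $f'=f$ outside $V\cup p$. By (11), the sum is a nonnegative combination of terms $\Psi_{f'}(U\cup p,W')$. The set $V\cup p$ lies in $C$ and has no neighbor in $W'$, so these triples are admissible. Induction applies again, which proves (10). □

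## 5 Generalization bounds

The preceding results also apply to bounds that hold with high probability.

**Theorem 9.**

1. *Let $c$ be a factor given for $\varphi$ by theorem 6 or theorem 7, and let $0<\delta<1$. If $\hat R(S)\le\rho$ for every $S$, then with probability at least $1-\delta$,*
$$\Delta(S)\le c\Big(\rho+\sqrt{\frac{8\ln(1/\delta)}N}\Big).$$

2. *Fix $k$, a number $c\ge0$ and a sequence $\epsilon_N\to0$. Suppose that $\Delta(S)\le c\hat R(S)+\epsilon_N$ holds with positive probability for every product distribution, every finite $[0,1]$-valued class, and every $\varphi$ with overlap at most 1 and $\chi(\varphi)\le k$. Then $c\ge k^{2/3}/170$.*

The second point rules out a general data-dependent bound with leading term $O(\sqrt\chi)\,\hat R(S)$, however slowly its remainder vanishes.

*Proof.* For the first point we may again assume that $\mathcal Q$ is finite. Changing one sign changes $X$ by at most $4/N$. McDiarmid's bound thus gives $\mathbb Ee^{\lambda X}\le\exp(\lambda\rho+2\lambda^2/N)$ for $\lambda>0$.

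Put $\rho'=\rho+\sqrt{8\ln(1/\delta)/N}$, and suppose that the event $E=\{\Delta(S)>c\rho'\}$ has probability at least $\delta$. In lemma 5, $X(\sigma,S^D)$ has the same law as $X(\sigma,S)$. By Jensen's inequality,

$$\mathbb E[X(\sigma,S^D)\mid E]\le\inf_{\lambda>0}\Big(\rho+\frac{2\lambda}N+\frac{\ln(1/\delta)}\lambda\Big)=\rho'.$$

Redefine $g$ by conditioning $S$ on $E$. The equality in (5) holds conditionally on $E$, so lemma 5 holds with $\rho'$ in place of $R$. The proofs of theorems 6 and 7 then apply unchanged. They give $\mathbb E[\Delta(S)\mid E]=g(1)-g(0)\le c\rho'$, a contradiction.

For the second point, apply theorem 3 with $r=r_0$ and let $M\to\infty$. □

*Remark* 10. The first point can be informative when the fractional complexity is not. Take bipartite ranking on a finite space, with $m$ positive and $m$ negative instances that carry their indices. Let $\mathcal Q$ consist of the indicators of sets of at most $m$ pairs. Every independent subset of the training data is shattered, so $R^*=1$. In contrast $\hat R\le2/m$, and theorem 9 gives $\Delta(S)=O(m^{-1/2})$ for fixed $\delta$.

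## 6 Conclusion

For interdependent data of bounded overlap and $[0,1]$-valued losses, the factor $\chi$ that fractional covers place in front of the ordinary Rademacher complexity can be reduced to order $k^{2/3}$, and no further. For overlap one, we have also determined the effect of the arity. Two questions remain open. Our construction uses real-valued losses, and we do not know whether $\{0,1\}$-valued losses can require the same factor. We also do not know the optimal factor when the overlap grows with $k$.
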